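# The Exact Pathwise Last-Iterate Rate of SGD with Adaptive Stepsizes

Claude

*Autonomous unpublished manuscript*

## Abstract

We determine how much an adaptive stepsize can improve the last iterate of Stochastic Gradient Descent (SGD) on convex Lipschitz problems with bounded stochastic gradients. We consider guarantees that hold at all iterations of a single run. The optimal rate over all stepsize rules is
$$\Theta\left(\sqrt{\frac{\ln t}{t\,\ln\ln t}}\right).$$
The lower bound covers rules that are randomized, know the horizon, and inspect the current stochastic gradient. The upper bound is attained by a deterministic, horizon-free rule that uses only past gradients. Hence adaptive stepsizes beat every deterministic schedule even under noise, and delaying the stepsize costs nothing in the rate. Momentum is still better than every stepsize rule, by a factor of order at least $\sqrt{\ln t}/\ln\ln t$.

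## 1 Introduction

Li (2022) looks for provable advantages of two heuristics over plain SGD: adaptive stepsizes and momentum. For the first, the thesis argues for *delayed* stepsizes, which ignore the current gradient and so keep the update unbiased. For the second, it shows that a momentum method based on Follow-the-Regularized-Leader (FTRL) has an optimal last iterate without knowing the horizon. Kornowski and Shamir (2026) have since proved that no deterministic schedule gives SGD this property.

A comparison with schedules leaves out stepsizes that react to the observed gradients. This raises three questions.

- Can an adaptive stepsize replace momentum?
- Can it beat the best schedule when the gradients are noisy and all problem constants are known?
- Is anything lost by delaying it?

We answer them for single runs. Let $G$ bound the gradients and let $D$ bound the diameter of the domain. Define
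$$A_T=\max_{t\le T}\frac{\sqrt t\,(f(x_t)-f^\star)}{GD},\qquad \varphi(T)=\sqrt{\frac{\ln T}{\ln\ln T}}\quad(T\ge16).$$
A bound on $A_T$ stays valid however the stopping time is chosen.

| Method | Worst-case $A_T$ at fixed confidence | Reference |
|---|---|---|
| SGD, any deterministic schedule | not $o(\sqrt{\ln T})$ | Kornowski and Shamir (2026) |
| SGD, any stepsize rule | $\Omega(\varphi(T))$ | Theorem 1 |
| SGD, a delayed stepsize | $O(\varphi(T))$ | Theorem 2 |
| FTRL-based momentum | $O(\sqrt{\ln\ln T})$ | follows from Cutkosky (2019) |

Section 4 proves the lower bound, and Section 5 gives the matching stepsize.

## 2 Related Work

**Last iterate with schedules.** Shamir and Zhang (2013) proved the rate $\ln t/\sqrt t$ for stepsizes $1/\sqrt t$, and Harvey et al. (2019) showed that it is tight. Jain et al. (2019) removed the logarithm using the horizon. Without the horizon, the best schedules have expected error of order $\sqrt{\ln t/t}$ (Kornowski and Shamir, 2026), or $\ln t/t$ under strong convexity (de Feo, 2026). These lower bounds build the function from the stepsizes, which must therefore be known in advance.

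**Guarantees for a single run.** Li, Chen and Wang (2026) characterize the time-uniform rates of deterministic schedules on smooth unconstrained problems, and find a barrier at $\sqrt{\ln t/t}$. They ask whether it persists for adaptive or randomized rules. We settle the corresponding question for Lipschitz problems on bounded domains. Peng et al. (2026) separate all stepsize rules from primal averaging under heavy-tailed noise. Their argument uses rare, large gradients, which our assumptions exclude.

**Momentum.** The optimal last-iterate methods considered here are due to Nesterov and Shikhman (2015), Cutkosky (2019) and Li (2022, Chapter 4).

**Techniques.** As in Harvey et al. (2019), our hard function collects error from many time scales. The upper bound borrows several ideas: comparison with the best earlier iterate (Jain et al., 2019), a John–Nirenberg type level-set argument, almost orthogonality from Littlewood–Paley theory, the telescoping identity of online ridge regression (Azoury and Warmuth, 2001), and the second-order exponential inequality of Cesa-Bianchi et al. (2007).

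## 3 Assumptions

We study
$$x_{t+1}=\Pi_X(x_t-\eta_tg_t),\qquad x_1\in X,$$
where $\Pi_X$ is the Euclidean projection. We write $\mathbb E_t$ for the expectation given the algorithm's random seed and the run before $g_t$ is drawn.

**Assumption 1.** The set $X\subset\mathbb R^d$ is closed and convex, with diameter at most $D$. The function $f:\mathbb R^d\to\mathbb R$ is convex and $G$-Lipschitz, and $f^\star=f(x^\star)=\min_Xf$.

**Assumption 2.** $\mathbb E_t[g_t]\in\partial f(x_t)$ and $\|g_t\|\le G$. The law of $g_t$ may depend on the past of the run.

A *stepsize rule* chooses a scalar $\eta_t\ge0$ as a measurable function of $g_1,\dots,g_t$ and an independent seed. It may depend on $X,x_1,G,D$ and $T$. It does not observe function values. It is *delayed* if $\eta_t$ does not depend on $g_t$.

Notation introduced in Section 4 or Section 5 is local to that section.

## 4 Lower Bound for Every Stepsize Rule

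**Theorem 1.** There is a universal $c>0$ with the following property. For every $\delta\in(0,1)$ and $T\ge T_0(\delta)$, there are $X$ and $x_1$ such that, for every stepsize rule, some problem satisfying Assumptions 1 and 2 has
$$\mathbb P\big(A_T\ge c\,\varphi(T)\big)\ge1-\delta .$$

**Comparison with momentum.** Let $w_t$ be the FTRL iterates on $X$, and query the oracle at their running mean $x_t$. The argument of Cutkosky (2019) gives
$$t(f(x_t)-f^\star)\le\sum_{s\le t}\langle\mathbb E_sg_s,w_s-x^\star\rangle .$$
The right side is a regret of order $GD\sqrt t$ plus a martingale with increments at most $2GD$. Azuma's maximal inequality on dyadic intervals then gives $A_T=O(\sqrt{\ln(\ln T/\delta)})$ with probability $1-\delta$.

**Idea of the proof.** One coordinate $w$ has a small slope, so the rule needs a large total stepsize. Rare *traps* punish this by raising the loss through $J\approx\ln T/\ln\ln T$ levels. Most of a trap's gradient is also a valid subgradient when there is no trap, and the rest is hidden in noise. A rule that sees $g_t$ could use this noise to steer away from the trap. We prevent that by correlating the noise with $w$, so that steering undoes progress.

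### 4.1 The Construction

By rescaling, it suffices to take $G=D=4$. Let $T$ be large, and set
$$J=\Big\lfloor\frac{\ln T}{3000\ln\ln T}\Big\rfloor,\quad R=4J^2,\quad N=R^{14J},\quad \psi=\frac{\sqrt J}{50},\quad \varepsilon=\frac{3\psi}{\sqrt T},\quad \sigma=R^{-4},\quad\gamma=N^{-2}.$$
Then $T^{1/200}\le N\le T^{1/100}$. The run *fails* if $f(x_t)-f^\star>\psi/\sqrt t$ for some $t\le T$. We construct a random problem on which the run fails with probability $1-o(1)$, uniformly over rules.

**Phases and blocks.** For each $b\ge1$ with $(b+1)N<T$, phase $b$ consists of the steps $bN<t\le(b+1)N$. Set
$$H_b=\frac{10\psi}{\sqrt{bN}},\qquad r_b=\frac{H_b}J,\qquad h_b=r_b\Big(\frac T{bN}\Big)^{1/4},\qquad n_b=\Big\lfloor \frac{H_b}{h_b}\Big\rfloor\le J .$$
Since $\sum_bN(bN)^{-3/4}\le4T^{1/4}$, we have
$$\varepsilon\sum_bNh_b\le\frac{120\psi^2}J<\frac1{20},\qquad\sum_bNn_br_b^2\le\frac{400\psi^2}J<1.\tag{1}$$
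A phase is *live* if $n_b\ge1$. In that case $bN\ge T/J^4$, so $H_b\le J^3/\sqrt T$. We drop the index $b$ inside a phase.

For $j=1,\dots,J$, cut each live phase into level-$j$ *blocks* of length $m_j=R^{14(J-j)+13}$. Group them into level-$j$ *parents* of $R$ consecutive blocks. The only level-1 parent is the phase itself. Each level-$j$ block consists of $R^{13}$ parents of level $j+1$, where parents of level $J+1$ are single steps. Let $d_j=r\sqrt{m_j}/R^2$.

**Domain.** The set $X$ is the product of the following factors:

- $w\in[0,1]$ and $v\in[-1,1]$;
- a vector $\kappa=(\kappa_b)_b$ in the unit ball;
- a *cell* $y_{t,i}\in[-r,r]$ for each step $t$ of a live phase and each $1\le i\le n$;
- a vector $u_I\in\mathbb R^I$ with $\|u_I\|\le2JRd_j$ for each level-$j$ block $I$.

By (1), $\|y\|\le1$. Also $\|u\|^2\le\sum_b4J^3r_b^2N/R^2=o(1)$. Hence the diameter is at most 4. At $x_1$ we have $w=1$, and all other coordinates are zero.

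**Function.** Each live phase is independently *trapped* with probability $T^{-1/2}$. Its trap is drawn as follows. Let $Q_0$ be the phase. For $j=1,\dots,J$:

1. Choose three distinct level-$j$ blocks of $Q_{j-1}$ uniformly, and order them in time.
2. If $j\ge2$, choose $t_{j-1}$ uniformly in the first block.
3. Let $I_j$ be the second block.
4. Choose a level-$(j+1)$ parent $Q_j$ uniformly in the third block.
5. Choose $a_j$ uniformly from $\{2^{-i}r/d_j:1\le i\le R\}$.

Write $Q_J=\{t_J\}$. Then $I_1<t_1<I_2<\dots<I_J<t_J$ and $[t_j,t_J]\subset Q_j$. Let $Y_j$ be the largest $|y_{t,i}|$ in the phase with $t\ge t_j$. Define
$$F_b(x)=\max_{1\le j\le J}\Big(Y_j-r+\sum_{i\le j}a_i\|u_{I_i}\|\Big)-\gamma\kappa_b,$$
$$f(x)=\varepsilon w+|v|+\max\Big\{0,\ \max_{\text{cells}}(|y_{t,i}|-r),\ \max_{b\text{ trapped}}F_b(x)\Big\},$$
where each cell uses the $r$ of its own phase. Since $a_j\le R^2/\sqrt{m_j}$, the function $f$ is convex and 2-Lipschitz. Its minimum on $X$ is $f^\star=0$.

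**Oracle.** Put $\operatorname{sgn}(0)=1$, and let $e$ denote coordinate vectors. The *exact answer* is $\varepsilon e_w+\operatorname{sgn}(v)e_v$, plus a subgradient of a maximal $F_b$ if some $F_b$ is positive.

In the first $N$ steps, the oracle returns $e_w$ with probability $\varepsilon$ and zero otherwise. A live phase is *clean* if no $F_b$ is positive at its start. The oracle gives exact answers in all phases that are not live and clean.

In a clean untrapped phase, the oracle follows a *script*. It keeps a stack of cells, initially empty. At step $t$ it pops the top cell $c$, if there is one. After the step it pushes the cells $(t,i)$ with $i\le\min(n,\eta_t/h)$.

When a level-$j$ block $I$ ends, the oracle records $\rho_I=\|u_I\|$. From then on we write $D_I=\|u_I\|-\rho_I$. If $\rho_I\ge4d_j$, then $I$ is *masked* until its parent ends, with one exception: once a step leads to $|D_I|\ge d_j$, the block *trips* and is no longer masked.

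With independent uniform signs $\zeta_t,\zeta_{t,I}$, the scripted answer is
$$
\begin{aligned}
\hat g_t={}&\varepsilon e_w+\operatorname{sgn}(v)e_v+\operatorname{sgn}(y_c)e_c+\zeta_t\Big(\sum_{i\le n}\frac{e_{t,i}}i+\frac1R\sum_{I\ni t}e_{I,t}\Big)\\
&+\sigma\sum_{I\text{ masked}}\zeta_{t,I}\Big(\frac{u_I}{\|u_I\|}+\beta_jD_Ie_w\Big),\qquad \beta_j=\frac{2\varepsilon HRm_j}{d_j^2}.
\end{aligned}
$$
Here $j$ is the level of $I$, and the term with $c$ is omitted if the stack is empty.

Because $h\ge r$, the projection leaves every pushed cell at $\pm r$, where it stays until it is popped. Hence the mean of $\hat g_t$ is a subgradient of $f$. There are at most $JR$ masks, and $\sigma\beta_jd_j\le\varepsilon\sqrt N$. Their total contribution to the $w$-coordinate is therefore at most $\varepsilon N$ in absolute value.

In a clean trapped phase, the oracle runs the same script with biased signs. For $t_j<t\le t_J$, the sign $\zeta_{t,I_j}$ has mean $\theta_j=a_j/\sigma\le R^6/\sqrt{m_j}$. Thus
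$$\theta_j\le\tfrac12,\qquad\sum_j(t_J-t_j)\theta_j^2\le\sum_j\frac{|Q_j|R^{12}}{m_j}=\frac JR\le1.\tag{2}$$
Let $\bar g_t$ be the conditional mean of $\hat g_t$. At a step $t\le t_J$, suppose that some $\nabla\in\partial f(x_t)$ satisfies
$$\nabla-\bar g_t=\alpha e_w-\alpha'\gamma e_{\kappa_b},\qquad|\alpha|\le\varepsilon N,\quad\alpha'\in\{0,1\}.\tag{3}$$
The oracle then returns $\hat g_t$ with probability $1-\gamma$, and the *correction* $\bar g_t+(\nabla-\bar g_t)/\gamma$ otherwise. The mean of this answer is $\nabla$. If (3) has no solution, or after a correction, or after step $t_J$, the oracle gives exact answers for the rest of the phase.

All answers have norm at most 4, so Assumption 2 holds. After step $N$, their $w$-coordinate is at most $3\varepsilon N^3$ in absolute value.

### 4.2 Proofs

We first state three lemmas.

**Lemma 1.** It suffices to consider rules with $\eta_t\le H_b$ in phase $b$.

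*Proof.* In every phase the $v$-coordinate of $g_t$ is $\pm1$. If $\eta_t>H_b$, then $|v_{t+1}|=1$ or $\max(|v_t|,|v_{t+1}|)\ge H_b/2$. In both cases the run fails. A rule agrees with its truncation at $H_b$ until this happens, so it fails whenever its truncation fails. ∎

We assume this bound from now on. Fix the seed and the run before a clean phase. The untrapped run of that phase is then a function of the sign array $\zeta$. In this run, call a step *spoiled* if it lies in the parent of a block that trips. Call $\zeta$ *good* if
$$\sum_{t\text{ not spoiled}}\eta_t\ge3Nh .$$
The *progress* of a phase is $\sum_t\eta_t\langle g_t,e_w\rangle$.

**Lemma 2.** In the untrapped run, a block with $\rho_I\ge4d_j$ has $\|u_I\|\le\frac32\rho_I$ at all times, and $\|u_I\|\ge\frac12\rho_I$ after $I$ ends. If $\zeta$ is not good, the progress is at most $4\varepsilon Nh$.

*Proof.* During $I$, each step fills a new coordinate of $u_I$, so
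$$\rho_I^2=R^{-2}\sum_{t\in I}\eta_t^2\le(JRd_j)^2.$$
While $I$ is masked, a step changes $D_I$ by $\Delta_t=-\eta_t\sigma\zeta_{t,I}$, and $|\Delta_t|\le\sigma H\le d_j$. Hence $|D_I|\le2d_j$ throughout, and $u_I$ is never projected. This proves the first claim.

The mask of $I$ contributes
$$-\beta_j\sum_tD_I\Delta_t=\frac{\beta_j}2\Big(\sum_t\Delta_t^2-D_{I,\mathrm{final}}^2\Big)$$
to the progress. The first term is at most $\frac{\beta_j}2Rm_j\sigma^2H^2=\varepsilon Hm_jJ^2/R^2$. Summed over all blocks and levels, this is at most $\varepsilon HNJ^3/R^2\le\varepsilon Nh$.

If $I$ trips, the second term is at most $-\varepsilon HRm_j$. This cancels the contribution $\varepsilon\eta_t$ of every step in its parent. The unspoiled steps contribute less than $3\varepsilon Nh$. ∎

Say that phase $b$ *fires* if it is trapped and $F_b(x_{t_J+1})\ge Jr/8$. Since $Jr/8>\psi/\sqrt{bN}$, the run then fails.

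**Lemma 3.** Condition on the seed, the earlier traps, and the run before a clean phase $b$. Let $p_b$ be the probability that a uniform array $\zeta$ is good. Then
$$p_b\le2N^3\sqrt T\;\mathbb P(\text{phase }b\text{ fires})+N^2T^{-2}.$$

*Proof.* The function $F_b$ equals $-r_b$ before its phase. So the trap of phase $b$ is independent of what we conditioned on.

*Matching a trap to a good array.* Fix a good $\zeta$, and consider its untrapped run. The unspoiled steps push at least $2N$ cells, and at most $N$ cells are popped. Let $S$ be the set of unspoiled steps that push a cell which is never popped. Then $|S|\ge N/J$.

Say that a trap *matches* $\zeta$ if, for every $j$,
$$t_j\in S,\qquad|S\cap I_j|\ge\frac{m_j}{2J},\qquad\frac r4<a_j\rho_{I_j}\le\frac r2 .$$
The second condition gives $\rho_{I_j}\ge Rd_j/\sqrt{2J}\ge4d_j$. Since also $\rho_{I_j}\le JRd_j$, one of the allowed values of $a_j$ then satisfies the third.

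Suppose $S$ has density $\alpha>2/R$ in a parent. Then at least three of its blocks have density at least $\alpha-2/R$. Otherwise the $R$ densities would sum to less than $2+(R-2)(\alpha-2/R)\le R\alpha$. The third of these blocks contains a parent of the next level with at least the same density. Starting from $1/J$, the density stays at least $1/J-2J/R=1/(2J)$ through all levels.

At each level, the random trap makes these choices with probability at least $R^{-3}\cdot(2J)^{-1}\cdot R^{-13}\cdot R^{-1}\ge R^{-18}$. It therefore matches $\zeta$ with probability at least $R^{-18J}\ge N^{-2}$.

*A matching trap fires.* Suppose that the trap matches $\zeta$ and no correction is drawn. We show by induction that (3) is solvable at every $t\le t_J$. The trapped and untrapped runs then agree up to $x_{t_J+1}$, with $\kappa_b=0$.

Lemma 2 gives $a_i\|u_{I_i}\|\le3r/4$ at all times. As $t_J$ is not spoiled, no $I_i$ trips, so $I_i$ is masked throughout $Q_i$.

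Let $j$ be the number of indices $i$ with $t_i<t$. At $x_t$ we have $Y_i=0$ for $i>j$, and $u_{I_i}=0$ for $i>j+1$. Hence every term in the maximum defining $F_b$ is at most $\sum_{i\le j}a_i\|u_{I_i}\|$.

If $j=0$, then $F_b\le0$, and $\bar g_t$ is itself a subgradient. If $j\ge1$, a cell pushed at step $t_j$ is still in the stack. So the popped cell $c$ was pushed at step $t_j$ or later, and $Y_j=|y_c|=r$. The $j$-th term is then maximal, and
$$\nabla=\varepsilon e_w+\operatorname{sgn}(v)e_v+\operatorname{sgn}(y_c)e_c+\sum_{i\le j}a_i\frac{u_{I_i}}{\|u_{I_i}\|}-\gamma e_{\kappa_b}$$
belongs to $\partial f(x_t)$. It satisfies (3) because $\sigma\theta_i=a_i$.

At $x_{t_J+1}$ we have $Y_J=r$, and Lemma 2 gives $a_i\|u_{I_i}\|\ge r/8$ for every $i$. So the phase fires.

*Changing the measure.* For a fixed trap, the density of the biased signs with respect to uniform signs is
$$L=\prod_j\prod_{t_j<t\le t_J}(1+\theta_j\zeta_{t,I_j}).$$
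By (2), $\ln L\ge\sum_{j,t}\theta_j\zeta_{t,I_j}-1$. Under uniform signs, Hoeffding's inequality gives
$$\mathbb P(L<1/N)\le e^{-(\ln N-1)^2/2}\le T^{-2}.$$
No correction is drawn with probability at least $(1-\gamma)^N\ge1/2$. Altogether,
$$\mathbb P(\text{phase }b\text{ fires})\ge\frac{1}{2N\sqrt T}\big(p_bN^{-2}-T^{-2}\big).\qquad∎$$

We can now prove the theorem.

*Proof of Theorem 1.* Sum Lemma 3 over the phases up to the first one that fires. The expected number of clean untrapped phases with a good array, before any firing, is at most $2N^3\sqrt T+1$. By Markov's inequality, with probability $1-o(1)$, either some phase fires or all of the following hold:

- there are at most $T^{0.6}$ such good phases;
- there are at most $\sqrt T$ trapped phases;
- the first $N$ answers are zero.

Assume the latter. We bound the progress of each kind of phase. Note that $w$ moves by at most $3\varepsilon N^4H_b\le N^5/T$ in a live phase.

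A phase that is not live has $H_b<h_b$, so its progress is at most $\varepsilon Nh_b$. A clean untrapped phase that is not good has progress at most $4\varepsilon Nh_b$. By (1), these bounds sum to at most $1/5$. The good phases and the trapped phases contribute $o(1)$.

It remains to treat live phases that are not clean. On $X$ we have $F_b\le R^2r_b-\gamma\kappa_b$. Apart from one possible correction, $\kappa_b$ increases only when $F_b>0$. Thus
$$\kappa_b\le R^2r_b/\gamma+2H_b\le N^3/\sqrt T .$$
So $\|\kappa\|<1$, and $\kappa$ is never projected. An exact step at which some trap is positive raises $\sum_b\kappa_b$ by $\gamma\eta_t$. The total progress of such steps is therefore at most $\varepsilon N^5=o(1)$.

Once no trap is positive, none becomes positive until the next clean trapped phase. Hence the remaining steps lie in at most $\sqrt T$ phases, and they also contribute $o(1)$.

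The projection lowers $w$ only in live phases, and only at steps that end with $w=1$. Counting from the last such step, or from the start if there is none, we get $w\ge4/5-o(1)\ge1/2$ after the last phase. At that time $t\in[T/2,T]$, and $f(x_t)\ge\varepsilon/2>\psi/\sqrt t$. So the run fails in this case too.

Averaging over the traps gives one fixed problem on which the run fails with probability $1-o(1)$. Since $\psi=\Theta(\varphi(T))$, the theorem follows. ∎

## 5 An Optimal Delayed Stepsize

**Theorem 2.** There are a universal constant $C$ and a deterministic delayed stepsize rule, whose only parameters are $G$ and $D$, with the following property. For every $\delta\in(0,1)$ there is $t_0(\delta)$ such that, under Assumptions 1 and 2, with probability at least $1-\delta$,
$$f(x_t)-f^\star\le C\,GD\sqrt{\frac{\ln t}{t\ln\ln t}}\qquad\text{for all }t\ge t_0(\delta).$$

**Remark.** We always have $f(x_t)-f^\star\le GD$. So for all large $T$, $A_T\le C\varphi(T)$ with probability $1-\delta$, which matches Theorem 1. The rule does not depend on $\delta$, so the rate also holds almost surely.

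**Idea of the proof.** Steps of order $1/\sqrt{t\ln t}$ reach the rate of the best schedule. Our rule alternates between larger and smaller steps. The smaller ones are always safe at the target accuracy. The larger ones are taken only when a statistic of past gradients certifies that the loss is small. The main difficulty is the variance of this statistic, which we reduce by regressing each time scale on the coarser ones.

### 5.1 The Stepsize

Rescale so that $G=D=1$. The rule works in epochs $k=2,3,\dots$. In epoch $k$, let
$$n=2^k,\qquad\Lambda=\lceil\ln k\rceil,\qquad\eta=\sqrt{\frac\Lambda{kn}},\qquad\varepsilon=\frac{k\eta}\Lambda=\frac1{\eta n}.$$
The epoch has $n$ *rounds*. A *fast* round is one step of size $\eta$. A *slow* round is $\Lambda$ steps of size $\eta/\Lambda$.

Let $z_s$ be the iterate at the start of round $s$, and let $h_s$ be the mean of the stochastic gradients in that round. Extend $z$ by $z_s=z_1$ for $s<1$ and $z_s=z_{n+1}$ for $s>n+1$.

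Set $R=\lceil k^{1/100}\rceil$, $p=2000$, $\lambda=k^{3/4}$ and $M_j=R^{49+j}$. Let $J$ be the largest integer with $M_J\le n/k^p$. For large $k$, we have $2\le J\le k$ and $J\eta=O(\varepsilon)$. Below a universal threshold on $k$, all rounds are slow. From now on, $k$ is above this threshold.

For a sequence $U$, define
$$(P_jU)(s)=\frac1{M_j}\sum_{u=0}^{M_j-1}U(s-u),\qquad K_j=P_0P_1\cdots P_{j-1}.$$
We write $K_j(u)$ for the probability kernel of $K_j$. For $2\le j\le J$, let
$$a_j=P_jz,\qquad v_j(s)=\frac{z_s-a_j(s)}{\eta\sqrt{M_j}},\qquad V_j(s)=\lambda I+\sum_{i>j}v_i(s)v_i(s)^\top .$$
Sums over levels range over $2,\dots,J$.

Call $s$ *regular* if $\|v_i(s)\|\le R$ for all $i$. For $i\ge j+p$, set
$$c_{ji}=\frac{R^2}\lambda-v_i^\top V_j^{-1}v_j\in\Big[0,\frac{2R^2}\lambda\Big]$$
at regular times, and $c_{ji}=0$ otherwise. Define
$$r_j=v_j+\sum_{i\ge j+p}c_{ji}v_i,\qquad y_{s,u}=\sum_jK_j(s-u)\,\eta\sqrt{M_j}\,r_j(u).$$
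With $\theta=\Lambda/\eta$, the statistic is
$$\Gamma(s)=\sum_{u=1}^s\Big(\langle h_u,y_{s,u}\rangle+\theta\langle h_u,y_{s,u}\rangle^2+16\theta^3\|y_{s,u}\|^4\Big).$$

**Rule.** Round 1 is slow. Say that round $s$ *passes* if $\Gamma(s)\le2J\eta+2\varepsilon$. Round $s+1$ is fast if round $s$ passes, and slow otherwise.

### 5.2 Proofs

We condition on the run before the epoch. "With high probability" means with probability $1-O(k^{-2})$. All implicit constants are universal.

Let $\bar h_s$ be the mean of $h_s$ given the run before round $s$. Write
$$F(s)=f(z_s),\qquad\mu(s)=\min_{u\le s}F(u),\qquad\Delta=F-\mu.$$
We have $\|h_s\|\le1$, and all iterates of round $s$, including $z_{s+1}$, are within $\eta$ of $z_s$. Summing the usual one-step inequalities over the round gives, for all $a\in X$,
$$\|z_{s+1}-a\|^2\le\|z_s-a\|^2-2\eta\langle h_s,z_s-a\rangle+3\eta^2,\tag{4}$$
$$\langle\bar h_s,z_s-a\rangle\ge F(s)-f(a)-2\eta.\tag{5}$$

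**Lemma 4.** Let $\tau\le n$ be such that $\{s\le\tau\}$ is determined before round $s$. For $y\ge0$,
$$\Psi(y):=\mathbb E\sum_{s=1}^{\tau}(\Delta(s)-y)_+\le5\eta n\,e^{-y/(5\eta)}.$$
In particular, $\mathbb P(\max_{s\le\tau}\Delta(s)>y+\eta)\le5ne^{-y/(5\eta)}$.

*Proof.* Split $E=\{s\le\tau:\Delta(s)>y\}$ into maximal intervals. For $s\in E$, let $s'$ be the first index of its interval. The running minimum is constant on the interval, and $\Delta(s')\le y+\eta$. Thus $F(s)-F(s')\ge\Delta(s)-y-\eta$.

Summing (4) over each interval, with $a=z_{s'}$, gives
$$\sum_{s\in E}\langle h_s,z_s-z_{s'}\rangle\le\tfrac32\eta|E|.$$
Both $\{s\in E\}$ and $s'$ are determined before round $s$. Taking expectations and using (5), we get $\Psi(y)\le5\eta\,\mathbb E|E|$. Hence $\Psi(0)\le5\eta n$ and $\Psi\le-5\eta\Psi'$ almost everywhere. Integration gives the first claim, and Markov's inequality gives the second. ∎

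Three consequences hold with high probability.

**(a)** $\Delta(s)\le11k\eta$ for all $s\le n$. This is Lemma 4 with $y=10k\eta$.

**(b)** During any stretch of consecutive slow rounds, $f$ stays at most $22\varepsilon$ above its value at the start of the stretch. To see this, apply Lemma 4 to the individual steps of the stretch, with $(\eta/\Lambda,n\Lambda)$ in place of $(\eta,n)$ and $y=20\varepsilon$. Then take a union bound over the $n$ starting rounds.

**(c)** $\mu(n/2)\le f^\star+6\varepsilon$. This follows by summing (4) and (5) with $a=x^\star$. By Azuma's inequality, the averaged noise term exceeds $\varepsilon$ with probability at most $e^{-k/(16\Lambda)}$.

The next three lemmas assume
$$F(1)-f^\star\le k^2\eta.\tag{6}$$
For a sequence $U$, write $\|U\|_q=(n^{-1}\sum_{s\in\mathbb Z}\|U(s)\|^q)^{1/q}$. Let $Z_j(s)$ be the diameter of $\{z_{s-M_j},\dots,z_s\}$.

**Lemma 5.** With high probability, $\|Z_j\|_p\le\eta\sqrt{RM_j}$ for all $j$. On this event, $\|Z_j\|_2$ and $\|Z_j\|_4$ are at most $2\eta\sqrt{RM_j}$, and at most $nk^{-9}$ rounds are not regular.

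*Proof.* Let $m=M_j$. For $1\le t\le n$, put
$$W_t=\max_{t\le u\le t+m}\|z_u-z_t\|,\qquad Y_t=F(t)-\mu(\min(t+m,n)).$$
By (4) and (5) with $a=z_t$,
$$W_t^2\le m(2\eta Y_t+7\eta^2)+\mathcal M_t.$$
Here $\mathcal M_t$ is the largest absolute value of a martingale with at most $m$ increments, each at most $4\eta W_t$ in absolute value. The Burkholder–Davis–Gundy inequality gives
$$\mathbb E\mathcal M_t^{p/2}=O\big((\eta\sqrt m)^{p/2}(\mathbb EW_t^p)^{1/2}\big).$$
Solving for $\mathbb EW_t^p$, we obtain
$$\mathbb EW_t^p=O\big((\eta\sqrt m)^p\,\mathbb E(1+Y_t/\eta)^{p/2}\big).$$

Lemma 4 gives $\sum_t\mathbb E(\Delta(t)/\eta)^{p/2}=O(n)$. By (6), the drops $Y_t-\Delta(t)$ of the running minimum are at most $k^2\eta$ each, and they sum to at most $mk^2\eta$. Hence
$$\sum_t\big((Y_t-\Delta(t))/\eta\big)^{p/2}\le mk^p\le n.$$
Since $\sum_sZ_j(s)^p\le2^p(mW_1^p+\sum_tW_t^p)$, we conclude that $\mathbb E\|Z_j\|_p^p=O((\eta\sqrt m)^p)$.

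The first claim follows from Markov's inequality and $R^{-p/2}\le k^{-10}$. The second follows from Hölder's inequality, because $Z_j$ is supported on at most $2n$ points. The third follows from $\|v_j\|_p\le\sqrt R$. ∎

Write $e_j=\eta\sqrt{M_j}(r_j-v_j)$. By construction,
$$e_j=\sum_{i\ge j+p}\omega_{ji}(z-a_i)\quad\text{with }0\le\omega_{ji}\le k^{-10},\qquad\|r_j(s)-v_j(s)\|\le2R^3k^{1/4}.\tag{7}$$
We now show that passing certifies a small loss.

**Lemma 6.** With high probability, every passing round $s$ satisfies
$$F(s)\le\mu(s-2M_J)+O(\varepsilon).$$

*Proof.* By the Lipschitz property and telescoping,
$$F(s)\le2M_1\eta+(K_{J+1}F)(s)+\sum_j\big(K_j(F-P_jF)\big)(s).\tag{8}$$
The first term is $O(\eta\sqrt k)=O(\varepsilon)$. The second is at most
$$\mu(s-2M_J)+\varepsilon+\frac1{M_J}\sum_{u=1}^n(\Delta(u)-\varepsilon)_+ .$$
By Lemma 4 and $n/M_J\le Rk^p$, the last part is at most $\varepsilon$ with high probability.

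For the third term, (5), (6) and (a) give $\langle\bar h_u,z_u-a_i(u)\rangle\ge-3k^2\eta$. The weights in (7) are nonnegative, so $\langle\bar h_u,e_j(u)\rangle\ge-\eta$. By convexity and (5),
$$F(u)-(P_jF)(u)\le\langle\bar h_u,\eta\sqrt{M_j}\,r_j(u)\rangle+3\eta .$$
The left side vanishes for $u<1$. So the third term of (8) is at most $3J\eta+\sum_u\langle\bar h_u,y_{s,u}\rangle$.

Fix $s$. The vector $y_{s,u}$ is determined before round $u$. Let $\xi=\theta\langle h_u,y_{s,u}\rangle$, let $\bar\xi$ be its conditional mean, and let $\beta=\theta\|y_{s,u}\|$. Conditionally on the past,
$$\mathbb E\exp(\bar\xi-\xi-\xi^2-16\beta^4)\le1 .$$
For $\beta\le1/2$ this follows from $e^{-\xi-\xi^2}\le1-\xi$. For $\beta>1/2$ it follows from $\bar\xi-\xi\le2\beta\le16\beta^4$.

Multiply these factors over $u$ and apply Markov's inequality. With probability at least $1-ne^{-k}$, for all $s\le n$,
$$\sum_u\langle\bar h_u,y_{s,u}\rangle\le\Gamma(s)+k/\theta=\Gamma(s)+\varepsilon .$$
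This is $O(\varepsilon)$ when $s$ passes. ∎

**Lemma 7.** With high probability, at most $n/(8\Lambda)$ rounds do not pass.

*Proof.* We bound the parts of $\Gamma(s)$ on average over $1\le s\le n$. Pathwise estimates below are made on the event of Lemma 5.

*Step 1: kernels.* The kernel $K_j$ is supported on $0\le u<2M_{j-1}$. It contains the factors $P_{j-1}$ and $P_{j-2}$, so
$$M_{j-1}K_j(u)\le\min\big(1,(u+1)/M_{j-2}\big).$$
Therefore $\sum_jM_{j-1}K_j(u)\le4$. By the Cauchy–Schwarz inequality, for any numbers $b_j$,
$$\Big(\sum_jK_j(u)\sqrt{M_j}\,b_j\Big)^2\le4R\sum_jK_j(u)b_j^2.\tag{9}$$

*Step 2: the main linear term.* Let
$$\Phi_j(s)=\frac1{M_j}\sum_{u=0}^{M_j-1}\|z_s-z_{s-u}\|^2,\qquad(\partial U)(s)=U(s+1)-U(s).$$
Averaging (4) over $a=z_{s-u}$ gives
$$\langle h_s,z_s-a_j(s)\rangle\le\tfrac32\eta-\frac{(\partial\Phi_j)(s)}{2\eta}.\tag{10}$$
With $B_j=K_j\partial\Phi_j/\eta^2$, it follows that
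$$\sum_{u=1}^s\sum_jK_j(s-u)\langle h_u,z_u-a_j(u)\rangle\le\tfrac32J\eta+\tfrac\eta2\Big|\sum_jB_j(s)\Big|.\tag{11}$$

*Step 3: almost orthogonality.* We claim that, over any set of levels,
$$\Big\|\sum_jB_j\Big\|_2=O(R^2\sqrt k),\qquad\Big\|\sum_jv_j\Big\|_2=O(R^2\sqrt k).\tag{12}$$
The operators $P_i$ commute and are contractions, and $P_i\partial$ has norm at most $2/M_i$. Lemma 5 gives $\|\Phi_j\|_2\le4R\eta^2M_j$. Hence
$$\|B_j\|_2\le8R^2,\qquad\|P_{j+p}B_j\|_2\le8R^{1-p},\qquad\|\partial B_j\|_2\le16R^4/M_j .$$

For $v_j$, we use $\|U-P_jU\|_2\le M_j\|\partial U\|_2$ and $\|\partial P_iz\|_2\le\|Z_i\|_2/M_i$. Whenever the indices are in range and $0\le u\le M_{j-p}$, Lemma 5 gives
$$\|v_j\|_2\le2\sqrt R,\qquad\|P_{j+p}v_j\|_2\le2R^{(1-p)/2},\qquad\|v_j(\cdot+u)-v_j\|_2\le4R^{(1-p)/2}.$$

Let $U_j$ be either family. For $j\ge i+2p$, put $P=P_{i+p}$. In the inner product of $\|\cdot\|_2$,
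$$\langle U_i,U_j\rangle=\langle PU_i,U_j\rangle+\langle U_i,U_j-P^*U_j\rangle=O(R^2/k).$$
The other $O(J)$ pairs contribute $O(R^4)$ each. This proves (12).

*Step 4: the quadratic term.* At a regular time,
$$r_j=\lambda V_j^{-1}v_j+\sum_{j<i<j+p}(v_i^\top V_j^{-1}v_j)\,v_i+\frac{R^2}\lambda\sum_{i\ge j+p}v_i .\tag{13}$$
Since $V_{j-1}=V_j+v_jv_j^\top$, the Sherman–Morrison formula gives
$$V_j^{-1}v_jv_j^\top V_j^{-1}=(1+v_j^\top V_j^{-1}v_j)(V_j^{-1}-V_{j-1}^{-1})\preceq2(V_j^{-1}-V_{j-1}^{-1}).$$
This telescopes, so
$$\sum_j\langle h_u,\lambda V_j^{-1}v_j\rangle^2\le2\lambda .$$

The second term of (13) has norm $O(R^3/\lambda)$, and (12) controls the third. At irregular times $r_j=v_j$. By Lemma 5 and the Cauchy–Schwarz inequality, these times contribute $O(JRk^{-9/2})$ to the average below. Therefore
$$\frac1n\sum_{u=1}^n\sum_j\langle h_u,r_j(u)\rangle^2=O\big(\lambda+R^8k^2/\lambda^2\big)=O(k^{3/4}).$$
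By (9), the quadratic part of $\Gamma$ has average $O(\eta\Lambda Rk^{3/4})$.

*Step 5: the quartic term.* Restricted to $[1,n]$, we have $\|r_j\|_4=O(R^3k^{1/4})$ by (7). Also $\sum_uK_j(u)^4\le M_{j-1}^{-3}$. Minkowski's inequality gives
$$\frac1n\sum_{s,u}\|y_{s,u}\|^4\le\Big(\sum_j\eta\sqrt R\,M_{j-1}^{-1/4}\|r_j\|_4\Big)^4=O(\eta^4R^{14}\sqrt k),$$
where we used $M_1\ge\sqrt k$. So the quartic part has average $O(\eta\Lambda^3R^{14}\sqrt k)$.

*Step 6: the remaining linear term.* This term is $\sum_{u,j}K_j(s-u)\langle h_u,e_j(u)\rangle$. We split $h_u$ into $h_u-\bar h_u$ and $\bar h_u$.

For fixed $s$, the first part is a martingale sum. By (7) and (9), its increments have deterministic bounds whose squares sum to $O(\eta^2R^7k^{3/2})$. By Azuma's inequality, it exceeds $\varepsilon$ with probability at most $e^{-k^{0.4}}$. So, with high probability, this happens for at most $n/k$ values of $s$.

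For the second part, summing (10) gives
$$\mathbb E\,\frac1n\sum_{u=1}^n\langle\bar h_u,z_u-a_i(u)\rangle\le\tfrac32\eta .$$
By (5) and (6), the negative part of each summand is at most $k^2\eta+(P_i\Delta)(u)+2\eta$. By Lemma 4, the expected average of the absolute values is therefore $O(k^2\eta)$. By (7), the second part has expected average absolute value $O(k^{-6}\eta)$. With high probability, that average is at most $\eta$.

*Conclusion.* For all but $n/k$ values of $s$, we have
$$\Gamma(s)\le\tfrac32J\eta+\varepsilon+E(s),$$
where $E\ge0$ has average $O(\eta k^{0.8})$. Thus $E(s)>\varepsilon$ for only $O(n\Lambda k^{-0.2})$ values of $s$. For large $k$, the two counts sum to at most $n/(8\Lambda)$. ∎

*Proof of Theorem 2.* Facts (a) and (c) do not need (6). They give $F(n+1)-f^\star\le6\varepsilon+12k\eta$, which implies (6) for the next epoch. Hence, with probability $1-O(1/k_0)$, facts (a)–(c) and the conclusions of Lemmas 6 and 7 hold in every epoch $k\ge k_0$. Choose $k_0$ so that this probability is at least $1-\delta$.

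Consider such an epoch. A fast round stays within $2\eta$ of $z_s$ for a passing round $s$. A maximal slow stretch starts at $z_1$ or at the end of a fast round. By Lemma 6 and (b), every iterate of the epoch satisfies
$$f(x_t)\le F(1)+O(\varepsilon).$$

By Lemma 7, the last passing round $s\le n-1$ has $s\ge3n/4$, so $s-2M_J\ge n/2$. Lemma 6, (b) and (c) then give
$$F(n+1)\le f^\star+O(\varepsilon).$$
Therefore all iterates of an epoch $k>k_0$ have error $O\big(\sqrt{k/(2^k\ln k)}\big)$.

Finally, Lemma 7 shows that an epoch $k\ge k_0$ lasts between $2^k$ and $2^{k+1}$ steps. Earlier epochs last $O(2^{k_0}\ln k_0)$ steps in total. So for $k\ge2k_0$, every step $t$ of epoch $k$ has $t=\Theta(2^k)$. This gives the stated bound. ∎

## 6 Conclusion

On convex Lipschitz problems with bounded stochastic gradients, the best pathwise rate of SGD over all stepsize rules is $\Theta(\sqrt{\ln t/(t\ln\ln t)})$. A delayed stepsize attains it. It improves on the barrier for schedules by a factor $\sqrt{\ln\ln t}$, and it remains slower than momentum.

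The constants in our rule are far too large for practical use. The lower bound uses a nonsmooth function, a dimension that grows with $T$, and noise whose law depends on the past. Our results do not determine the optimal rate for smooth functions, for fixed dimension, or for coordinate-wise stepsizes.
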